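\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PS}{\mathcal{P}}
\newcommand{\Bary}{\mathcal{E}}
\newcommand{\KL}[2]{\mathrm{D_{KL}}(#1\,\|\,#2)}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Convergence Proof of Mirror Descent for Wasserstein Barycenters of Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unregularized Wasserstein barycenter can be computed by repeatedly reweighting a density with Kantorovich potentials. Xu, Zhu and Chen (2026) recently proved two best-iterate guarantees for this mirror descent scheme. The first goes through Pinsker's inequality, and the second, for discrete inputs, also requires a Gaussian smoothing of the barycenter. In this work, we derive both from one elementary inequality. We track the log-density of the iterate relative to the initialization, integrated against the barycenter. This quantity is finite even for a discrete barycenter, so nothing has to be smoothed. The complete proof takes about a page and uses no optimal transport theory beyond Kantorovich duality. It gives the first guarantee with the same constants, and it extends the second, the rate $O(\log T/\sqrt T)$, to arbitrary inputs on a compact convex domain.
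\end{abstract}

\section{Introduction}
A Wasserstein barycenter is an average of probability measures taken in the geometry of optimal transport \citep{AC11}. Guarantees for computing it usually depend on the type of the inputs. For point clouds the problem is a large linear program \citep{ABM16}, while for Gaussian measures gradient descent converges at an explicit rate \citep{CMRS20}.

\citet{XZC26} proposed FRBary, a mirror descent algorithm that accepts discrete and absolutely continuous inputs alike. Its analysis, however, has two parts. Their Theorem~4.1 bounds the best objective gap in terms of the Kullback--Leibler (KL) divergence of the barycenter from the initialization. This divergence is infinite for discrete inputs. Their Theorem~4.2 therefore replaces the barycenter by a truncated Gaussian mixture, whose entropy and transport error must both be estimated. We know of no other proof of these two theorems in the literature.

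\subsection{Our Contribution}
We give a simpler proof of both theorems by adapting the classical analysis of exponential weights; Section~\ref{sec:md} identifies the borrowed ideas. The proof has the following features.
\begin{itemize}
\item One inequality, \eqref{eq:key} below, serves all types of inputs. It follows from Kantorovich duality and the scalar bounds $\log t\le t-1$ and $e^{-t}\le 1-t+t^2/2$. Each theorem then follows in a few lines from the fact that a density integrates to one.
\item Nothing is lost in the statements. Theorem~\ref{thm:main} has the original constants. Theorem~\ref{thm:general} has the original rate, and it no longer requires the inputs to be discrete or to stay away from the boundary.
\end{itemize}
Two further consequences, concerning inexact potentials and the last iterate, are recorded in Appendix~\ref{appx:further}. The main proofs do not depend on them. As for limitations, we analyze the update on densities, as Xu et al.\ do, and not its discretization on a grid.

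\paragraph{Notations.} Throughout, $\Omega\subset\mathbb R^d$ is compact and convex with Lebesgue measure $|\Omega|>0$, and $R\coloneqq\sup_{x\in\Omega}\|x\|$. The set of Borel probability measures on $\Omega$ is $\PS(\Omega)$, and integrals are over $\Omega$ unless indicated. The cost $c(x,y)\coloneqq\|x-y\|^2/2$ takes values in $[0,2R^2]$ on $\Omega\times\Omega$. We set $\KL{\nu}{\lambda}\coloneqq\int\log(\mathrm d\nu/\mathrm d\lambda)\dd\nu$ if $\nu\ll\lambda$, and $+\infty$ otherwise.

\section{Preliminaries}

\paragraph{Optimal transport.} A function $\phi:\Omega\to\mathbb R$ is \emph{$c$-concave} if
\begin{equation}\label{eq:cconcave}
\phi(x)=\inf_{y\in\Omega}\{c(x,y)-\psi(y)\}\qquad\text{for some }\psi:\Omega\to\mathbb R\cup\{-\infty\}.
\end{equation}
Such a function is continuous, being a real-valued infimum of uniformly Lipschitz functions. Write $\phi^c(y)\coloneqq\inf_{x\in\Omega}\{c(x,y)-\phi(x)\}$. Kantorovich duality \citep[Proposition~1.11 and Theorem~1.39]{San15} states that, for all $\nu,\mu\in\PS(\Omega)$, the $2$-Wasserstein distance satisfies
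\begin{equation}\label{eq:duality}
\frac12W_2^2(\nu,\mu)=\max_{\phi\in C(\Omega)}\left\{\int\phi\dd\nu+\int\phi^c\dd\mu\right\},
\end{equation}
and that some maximizer is $c$-concave. As in \citet{XZC26}, the \emph{Kantorovich potential} $\phi_{\nu\to\mu}$ is taken to be a $c$-concave maximizer. This covers their semi-discrete potentials, for which $\psi=-\infty$ off the atoms of $\mu$.

\paragraph{Wasserstein barycenter.} Fix $\mu_1,\dots,\mu_n\in\PS(\Omega)$ and positive weights $w_1,\dots,w_n$ summing to one. A barycenter $\lambda^\star$ is a minimizer over $\PS(\Omega)$ of
\[
\Bary(\lambda)\coloneqq\sum_{i=1}^n\frac{w_i}{2}W_2^2(\lambda,\mu_i).
\]
One exists by compactness. We fix any one, and use nothing about its uniqueness, regularity or support.

\section{Mirror Descent for Wasserstein Barycenter}\label{sec:md}
Algorithm~\ref{alg:main} restates FRBary. Adding a constant to $g^k$ does not change the iterates, so we normalize its minimum to zero. Xu et al.\ also assume an upper bound on $\rho^0$, which we will not need.

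\begin{algorithm}[ht]
\caption{FRBary \citep{XZC26}}\label{alg:main}
\begin{algorithmic}[1]
\Require $\lambda^0\in\PS(\Omega)$ with density $\rho^0\ge a>0$ on $\Omega$; step sizes $\eta_0,\dots,\eta_T>0$.
\For{$k=0,1,\dots,T$}
\State Set $g^k\coloneqq\sum_{i=1}^nw_i\,\phi_{\lambda^k\to\mu_i}$, shifted so that $\min_\Omega g^k=0$.
\State Let $\lambda^{k+1}$ have density $\rho^{k+1}\coloneqq\rho^ke^{-\eta_kg^k}/Z_k$, where $Z_k\coloneqq\int e^{-\eta_kg^k}\dd\lambda^k$.
\EndFor
\end{algorithmic}
\end{algorithm}

Our starting point is that the density of $\lambda^k$ relative to $\lambda^0$,
\begin{equation}\label{eq:ratio}
f^k\coloneqq\prod_{j=0}^{k-1}\frac{e^{-\eta_jg^j}}{Z_j},\qquad f^0=1,
\end{equation}
is positive and continuous on all of $\Omega$. Hence $\int\log f^k\dd\lambda^\star$ is finite for every barycenter. When $\KL{\lambda^\star}{\lambda^0}<\infty$, this integral is the decrease $\KL{\lambda^\star}{\lambda^0}-\KL{\lambda^\star}{\lambda^k}$ that the usual mirror descent analysis tracks \citep{BT03}. For a discrete barycenter both divergences are infinite, but the integral still measures progress.

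\paragraph{Relation to exponential weights.} Algorithm~\ref{alg:main} is the Hedge algorithm of \citet{FS97} with losses $g^k$. On a fixed finite support, the update was applied to barycenters by \citet{CD14}. Our two main tools come from online learning. Bounding the normalizing constant $Z_k$ directly is the standard way to analyze Hedge \citep{FS99,CBL06}. Integrating over a shrunken copy of a convex domain is a device of \citet{BK99}, also used by \citet{HAK07}. The closest work is that of \citet{KBTB15}, who use this device to bound the regret of Hedge for Lipschitz losses on a continuum. For constant step sizes, their regret theorem, combined with duality and a Lipschitz estimate for the potentials, would also give the rate in Theorem~\ref{thm:general}. For varying step sizes their iteration is different, since it rescales the whole cumulative loss. What we add is the observation that these tools make both barycenter theorems corollaries of \eqref{eq:key}, with a single convexity inequality (Lemma~\ref{lem:potential}) supplying all the regularity needed. No regret theorem is invoked.

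\paragraph{Comparison with the smoothing argument.} Singular minimizers are commonly handled by comparing the iterates with a mollified minimizer \citep{Chi22,YHY24}, and \citet{XZC26} take this route. We compare with $\lambda^\star$ itself and bound the height of $f^{T+1}$ instead. Table~\ref{tab:compare} lists the steps that are removed.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.17\linewidth}|p{0.46\linewidth}|p{0.27\linewidth}}
\hline\hline
Step & \citet{XZC26} & This paper\\\hline
One iteration & Symmetrized KL identity, $L^\infty$--$L^1$ duality, Pinsker's inequality, three-point identity & Two scalar inequalities\\
Singular $\lambda^\star$ & Truncated Gaussian mixture, Gaussian tail bound, coupling estimate in $W_2$, entropy estimate, Lipschitz bound for $\Bary$ & Volume of $(1-\varepsilon)x+\varepsilon\Omega$\\
Structure of $\lambda^\star$ & Absolute continuity in one case; discreteness and location of the atoms in the other & Not used\\\hline
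\end{tabular}
\caption{Ingredients of the two proofs, besides duality and an elementary bound on the potentials.}
\label{tab:compare}
\end{table}

\section{Convergence Analysis}
Write $S_T\coloneqq\sum_{k=0}^T\eta_k$ and $Q_T\coloneqq\sum_{k=0}^T\eta_k^2$. Lemma~\ref{lem:step} in the Appendix shows that step $k$ raises $\int\log f^k\dd\lambda^\star$ by at least $\eta_k(\Bary(\lambda^k)-\Bary(\lambda^\star))-2R^4\eta_k^2$. Summing over $k$ and using $f^0=1$ gives, for arbitrary inputs,
\begin{equation}\label{eq:key}
\min_{0\le k\le T}\bigl(\Bary(\lambda^k)-\Bary(\lambda^\star)\bigr)\le\frac1{S_T}\int\log f^{T+1}\dd\lambda^\star+2R^4\frac{Q_T}{S_T}.
\end{equation}
The two theorems correspond to two upper bounds on the integral. First, it is at most $\KL{\lambda^\star}{\lambda^0}$.

\begin{theorem}\label{thm:main}
If $\KL{\lambda^\star}{\lambda^0}<\infty$, then the iterates of Algorithm~\ref{alg:main} satisfy
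\[
\min_{0\le k\le T}\bigl(\Bary(\lambda^k)-\Bary(\lambda^\star)\bigr)\le\frac{\KL{\lambda^\star}{\lambda^0}}{\sum_{k=0}^T\eta_k}+2R^4\frac{\sum_{k=0}^T\eta_k^2}{\sum_{k=0}^T\eta_k}.
\]
\end{theorem}

This is Theorem~4.1 of \citet{XZC26}, without their additional hypothesis that some input is absolutely continuous. For $\eta_k=T^{-1/2}$ the bound is $O(T^{-1/2})$.

Second, the integral in \eqref{eq:key} is at most $\log\max_\Omega f^{T+1}$. The density $f^{T+1}$ stays within a factor $e$ of its maximum on a set whose volume is of order $(1+S_T)^{-d}$. Its total mass is one, so its maximum is $O((1+S_T)^d)$. This gives the next theorem.

\begin{theorem}\label{thm:general}
For arbitrary $\mu_1,\dots,\mu_n\in\PS(\Omega)$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\min_{0\le k\le T}\bigl(\Bary(\lambda^k)-\Bary(\lambda^\star)\bigr)\le\frac{B_T}{S_T}+2R^4\frac{Q_T}{S_T},
\qquad B_T\coloneqq1+\log\frac{(1+2R^2S_T)^d}{a|\Omega|}.
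\]
In particular, for $T\ge2$ and either $\eta_k=(k+1)^{-1/2}$ or $\eta_k=T^{-1/2}$,
\[
\min_{0\le k\le T}\bigl(\Bary(\lambda^k)-\Bary(\lambda^\star)\bigr)=O\left(\frac{\log T}{\sqrt T}\right),
\]
with a constant depending only on $d$, $R$ and $a|\Omega|$.
\end{theorem}

Theorem~4.2 of \citet{XZC26} is the special case in which the inputs are discrete, their atoms lie at distance at least $r>0$ from $\partial\Omega$, and $T\ge4d/r^2$. The last two conditions served to control the Gaussian mass falling outside $\Omega$, and they disappear with the smoothing. Both theorems are proved in full in Appendix~\ref{appx:details}.

\section{Conclusion}
Both convergence theorems for FRBary follow from tracking $\int\log f^k\dd\lambda^\star$. The objective gaps force this quantity to grow, and the normalization of $f^k$ limits its growth. The analysis, like the algorithm, therefore needs no distinction between discrete and continuous inputs. We have not addressed whether the factor $\log T$ in Theorem~\ref{thm:general} is necessary.

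\clearpage
\appendix
\section{Technical Details}\label{appx:details}

\subsection{Technical Lemmas}

\begin{lemma}\label{lem:potential}
For all $x,z\in\Omega$ and $\varepsilon\in[0,1]$,
\[
g^k\bigl((1-\varepsilon)x+\varepsilon z\bigr)\le g^k(x)+2R^2\varepsilon.
\]
In particular, $0\le g^k\le2R^2$.
\end{lemma}

\begin{proof}
For $y\in\Omega$, the function $c(\cdot,y)$ is convex on $\Omega$ with values in $[0,2R^2]$, so
\[
c\bigl((1-\varepsilon)x+\varepsilon z,\,y\bigr)\le(1-\varepsilon)c(x,y)+\varepsilon c(z,y)\le c(x,y)+2R^2\varepsilon.
\]
Subtracting $\psi(y)$ and taking the infimum over $y$ gives the inequality for every function of the form \eqref{eq:cconcave}. It is preserved by weighted averages and constant shifts, so it holds for $g^k$. For the last claim, take $\varepsilon=1$ and $x$ with $g^k(x)=\min_\Omega g^k=0$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $\nu\in\PS(\Omega)$,
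\[
\int\log\frac{f^{k+1}}{f^k}\dd\nu\ge\eta_k\bigl(\Bary(\lambda^k)-\Bary(\nu)\bigr)-2R^4\eta_k^2.
\]
\end{lemma}

\begin{proof}
In \eqref{eq:duality}, the function $\phi_{\lambda^k\to\mu_i}$ is optimal for $(\lambda^k,\mu_i)$ and admissible for $(\nu,\mu_i)$. Subtracting the two relations cancels the integral against $\mu_i$, and averaging over $i$ with weights $w_i$ gives
\begin{equation}\label{eq:subgradient}
\Bary(\lambda^k)-\Bary(\nu)\le\int g^k\dd\lambda^k-\int g^k\dd\nu.
\end{equation}
Next, $\log t\le t-1$ for $t>0$ and $e^{-t}\le1-t+t^2/2$ for $t\ge0$. Since $0\le g^k\le2R^2$,
\[
\log Z_k\le\int\bigl(e^{-\eta_kg^k}-1\bigr)\dd\lambda^k\le-\eta_k\int g^k\dd\lambda^k+2R^4\eta_k^2.
\]
Hence, at every point of $\Omega$,
\[
\log\frac{f^{k+1}}{f^k}=-\eta_kg^k-\log Z_k\ge\eta_k\left(\int g^k\dd\lambda^k-g^k\right)-2R^4\eta_k^2.
\]
Integrate against $\nu$ and apply \eqref{eq:subgradient}.
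\end{proof}

Taking $\nu=\lambda^\star$, summing over $k=0,\dots,T$ and dividing by $S_T$ proves \eqref{eq:key}, since a minimum is at most a weighted average. In the next two proofs we write $f\coloneqq f^{T+1}$, so that $\int f\dd\lambda^0=1$.

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $h\coloneqq\mathrm d\lambda^\star/\mathrm d\lambda^0$, which is positive $\lambda^\star$-almost everywhere. By $\log t\le t-1$,
\[
\int\log f\dd\lambda^\star-\KL{\lambda^\star}{\lambda^0}=\int\log\frac fh\dd\lambda^\star\le\int_{\{h>0\}}f\dd\lambda^0-1\le0.
\]
Insert this in \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Fix $x\in\Omega$ and put $\varepsilon\coloneqq(1+2R^2S_T)^{-1}$. The set $(1-\varepsilon)x+\varepsilon\Omega$ lies in $\Omega$ by convexity and has volume $\varepsilon^d|\Omega|$. On this set, \eqref{eq:ratio} and Lemma~\ref{lem:potential} give $f\ge e^{-2R^2\varepsilon S_T}f(x)\ge f(x)/e$. Since $\rho^0\ge a$,
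\[
1=\int f\dd\lambda^0\ge a\,\varepsilon^d|\Omega|\,\frac{f(x)}{e}.
\]
Thus $\log f\le B_T$ everywhere on $\Omega$, and \eqref{eq:key} gives the first claim. The rate follows because both step size rules satisfy $\sqrt T\le S_T\le T+1$ and $Q_T\le2+\log T$.
\end{proof}

\section{Further Consequences}\label{appx:further}
\citet{XZC26} leave inexact potentials to future work, and they note that their results do not give convergence of the full sequence of iterates. Lemma~\ref{lem:step} addresses both points.

\paragraph{Inexact potentials.} Suppose that each $\phi_{\lambda^k\to\mu_i}$ is replaced by a $c$-concave function whose value in \eqref{eq:duality} is within $\delta_k$ of the maximum. Optimality was used only in \eqref{eq:subgradient}, whose right-hand side now gains $\delta_k$. The explicit bounds of Theorems~\ref{thm:main} and~\ref{thm:general} therefore hold with the extra term $S_T^{-1}\sum_{k=0}^T\eta_k\delta_k$.

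\paragraph{The last iterate.} We return to exact potentials. The following proof is the suffix-averaging argument of \citet{SZ13}; see \citet{DCMM23} and \citet{SHTSB25} for versions with general step sizes and for mirror descent.

\begin{theorem}
For arbitrary inputs and either step size rule in Theorem~\ref{thm:general},
\[
\Bary(\lambda^T)-\Bary(\lambda^\star)=O\bigl(\log T/\sqrt T\bigr).
\]
\end{theorem}

\begin{proof}
Put $\Delta_k\coloneqq\Bary(\lambda^k)-\Bary(\lambda^\star)$, $s_m\coloneqq\sum_{k=m}^T\eta_k$ and $A_m\coloneqq s_m^{-1}\sum_{k=m}^T\eta_k\Delta_k$. For $m<T$, sum Lemma~\ref{lem:step} over $k=m,\dots,T$ with $\nu=\lambda^m$. Since $\int\log(f^{T+1}/f^m)\dd\lambda^m\le\int(f^{T+1}/f^m-1)\dd\lambda^m=0$, we obtain $s_{m+1}(A_{m+1}-\Delta_m)\le2R^4\sum_{k=m}^T\eta_k^2$. Therefore
\[
A_{m+1}-A_m=\frac{\eta_m}{s_m}(A_{m+1}-\Delta_m)\le2R^4\left(\frac1{s_{m+1}}-\frac1{s_m}\right)\sum_{k=m}^T\eta_k^2.
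\]
Summing over $m=0,\dots,T-1$ and exchanging the two sums gives
\[
\Delta_T=A_T\le A_0+2R^4\left(\eta_T+\sum_{k=0}^{T-1}\frac{\eta_k^2}{s_{k+1}}\right).
\]
Lemma~\ref{lem:step} and the bound $\log f^{T+1}\le B_T$ give $A_0\le(B_T+2R^4Q_T)/S_T=O(\log T/\sqrt T)$. Both rules satisfy $\eta_T\le T^{-1/2}$. For $k<T$ they also satisfy $\eta_k^2\le1/(k+1)$ and $s_{k+1}\ge(T-k)/\sqrt{T+1}$. The last sum is thus at most
\[
\sum_{k=0}^{T-1}\frac{\sqrt{T+1}}{(k+1)(T-k)}=\frac2{\sqrt{T+1}}\sum_{j=1}^T\frac1j=O\left(\frac{\log T}{\sqrt T}\right).\qedhere
\]
\end{proof}

The space $(\PS(\Omega),W_2)$ is compact and $\Bary$ is continuous on it. Hence, for $\eta_k=(k+1)^{-1/2}$, the full sequence $(\lambda^k)$ converges to $\lambda^\star$ in $W_2$ whenever the barycenter is unique.

\end{document}
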